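# Aggregating Experts with Different Discount Factors: Lower Bounds and Optimal Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Yang and Zhang (2025) obtain uniform discounted regret by repeatedly combining two experts that are judged with different discount factors. Their combiner protects one of the two experts, and that expert must have the longer memory. We determine how far such aggregation can go.

Give each of $K$ experts an arbitrary regret budget $R_i(n)$ for every window $n=1/(1-\lambda)$. Up to an absolute constant factor in the budgets, one algorithm can meet them all, in every round, if and only if
$$\sum_{i\ne j}\ \sup_n \frac{e^{-R_i(n)^2/n}}{\sqrt n}\ \le\ \inf_n\frac{R_j(n)}{n}\qquad\text{for every } j,$$
where $n$ ranges over the windows with nontrivial budgets. In particular, protecting an expert at a short window $\tau$ forces regret of order $n/\sqrt\tau$ to every other expert at a longer window $n$.

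In this reversed order we also find the minimax regret with its exact leading constant, for every convex domain and every sequence of discount factors in $[1-1/\tau,1]$. As a consequence, the price of an unknown discount factor is polynomial on unbounded domains.

## 1 Introduction

In online convex optimization (OCO), a learner picks $w_t$ from a convex domain $\mathcal W$ and then suffers a convex loss $f_t(w_t)$. When old data lose relevance, the learner is compared with a point $u$ through the $\lambda$-discounted regret
$$\sum_{t=1}^T\lambda^{T-t}\big(f_t(w_t)-f_t(u)\big).$$
We call $n=1/(1-\lambda)$ the *window*. On a bounded domain, online gradient descent (OGD) tuned to $n$ has regret $O(\sqrt n)$. Yang et al. (2025) show that smoothed OGD (SOGD) has regret $O(\sqrt{n\log T})$ at all windows between $\Theta(\log T)$ and $T$ at once.

Their main tool, their Theorem 2, concerns the Discounted-Normal-Predictor (DNP) of Kapralov and Panigrahy (2010). Run on two experts with window $n$ and a small parameter $Z$, it guarantees:

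- regret at most $Zm/2$ to the first expert at every window $m\ge n$;
- regret at most $4\sqrt{n\ln(1/Z)}+Zn/2+1$ to the second expert at window $n$.

The protected first expert must therefore be judged over the longer window, and SOGD chains its experts in that order. Their analysis does not say whether this restriction belongs to DNP or to the problem. We ask more generally: *which combinations of discounted regret guarantees can a single algorithm deliver?*

### 1.1 Technical Challenge

With one discount factor, all experts forget a past gain at the same rate, and one potential function can track every regret. With several factors, a gain that one expert has forgotten can no longer be put at risk, although another expert still counts it. For two windows, Andoni and Panigrahy (2013) arrive at a system of partial differential inequalities and report no explicit solution.

We allow any number of experts, each with a continuum of windows and with budgets that may be far below $\sqrt n$. A characterization up to absolute constants cannot lose any logarithm of the horizon, of a window, or of the number of constraints.

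### 1.2 Our Solution and Contributions

We show that only two numbers per expert matter. Staying ready to follow expert $i$ imposes a *charge* per round on the regret to every other expert. Each expert also has a *tolerance* for such charges. Budgets are achievable, up to a constant factor, exactly when every expert tolerates the total charge of the others (Theorems 1 and 2).

The charge decays like a Gaussian tail when the budget is large, and it is of order $1/\sqrt\tau$ when the budget at window $\tau$ is small. The first regime explains the $\sqrt{\log T}$ factor of SOGD. The second explains its order of aggregation.

We then solve the second regime to leading order (Theorems 3 and 4). The minimax regret is the value of an explicit concave program. One algorithm attains it simultaneously for all admissible discount sequences and all comparators far enough from the protected point.

**Clarification.** All guarantees here are required in every round, not only at one horizon known in advance. SOGD has this property, and the proof of Yang et al. (2025) uses it. Our lower bounds depend on it.

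**Organization.** Section 2 gives the setting and earlier work, Section 3 states the results, and Section 4 proves them. Section 5 concludes.

## 2 Preliminaries and Related Works

### 2.1 Preliminaries

In the experts problem, the learner picks a distribution $p_t$ on $[K]$ and then sees $\ell_t\in[0,1]^K$. For a real $n\ge1$, write
$$r_{t,i}=\langle p_t,\ell_t\rangle-\ell_{t,i},\qquad S_{T,i}(n)=\sum_{t=1}^T(1-1/n)^{T-t}r_{t,i}.$$
A *profile* $R$ consists of $K$ functions $R_i:[1,\infty)\to[0,\infty]$. It is *achievable* if some algorithm guarantees $S_{T,i}(n)\le R_i(n)$ for all $T,i,n$ and all losses. Since $S_{T,i}(n)\le n$, we call a budget *nontrivial* when $R_i(n)<n$.

For OCO we make the following assumption, which allows unbounded domains.

**Assumption 1.** The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex and contains $0$. Each $f_t$ is convex, and the learner receives a subgradient $\nabla_t$ at $w_t$ with $\|\nabla_t\|\le1$.

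Two experts correspond to $\mathcal W=[0,1]$ with linear losses. We consider deterministic algorithms. Our lower bounds use linear losses, so they extend to the expected regret of a randomized algorithm by passing to its mean prediction. All constants hidden in $O(\cdot)$ are absolute.

### 2.2 Discounted Online Learning

Zhang et al. (2024) give comparator-adaptive bounds on unbounded domains when the discount factors are revealed to the learner. Yang et al. (2025) treat an unknown factor on a bounded domain. Yang et al. (2026) recover the same rate from strongly adaptive algorithms and extend it to curved losses. Jacobsen and Cutkosky (2022) argue informally that strong adaptivity itself is unattainable on unbounded domains.

### 2.3 Regret Trade-offs

Unequal budgets without discounting are studied by Even-Dar et al. (2008), Koolen (2013) and Sani et al. (2014). Streeter and McMahan (2012) study the cost of protecting the origin in unconstrained OCO. The closest work is Andoni and Panigrahy (2013), who find the exact limiting trade-off for two experts with a common discount factor.

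Our proofs build on several known tools.

- Theorem 1 uses the change-of-measure argument of non-stationary bandits (Garivier and Moulines, 2011). Aggarwal (2026) uses such an argument to trade full-horizon regret against interval regret.
- Algorithm 1 builds on Prod with multiple learning rates (Gaillard et al., 2014), Fixed-Share (Herbster and Warmuth, 1998) and confidence-rated experts (Blum and Mansour, 2007).
- Algorithm 2 uses coin betting (Orabona and Pál, 2016), a prior on paths through ordered experts (Koolen and de Rooij, 2013), and the direction and constraint reductions of Cutkosky and Orabona (2018) and Cutkosky (2020).

## 3 Main Results

### 3.1 A Characterization of Achievable Budgets

Define the *charge* and the *tolerance* of expert $i$ by
$$c_i=\sup_{n:\,R_i(n)<n}\frac{e^{-R_i(n)^2/n}}{\sqrt n},\qquad v_i=\inf_{n:\,R_i(n)<n}\frac{R_i(n)}n,$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. We call the profile *balanced* if
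$$\sum_{i\ne j}c_i\le v_j\qquad\text{for every }j\in[K].\tag{1}$$

**Theorem 1.** *Fix $j\in[K]$ and $E\subseteq[K]\setminus\{j\}$. For each $i\in E\cup\{j\}$, fix a window $n_i$ and a budget $R_i\ge0$. Suppose that $n_j\le T$, and that $n_i\le T/2$ and $R_i\le n_i/20$ for $i\in E$. If an algorithm guarantees $S_{t,i}(n_i)\le R_i$ for all $i\in E\cup\{j\}$ and $t\le T$, then*
$$\sum_{i\in E}\frac{e^{-800R_i^2/n_i}}{\sqrt{n_i}}\le2400\,\frac{R_j}{n_j}.$$
*In particular, if a profile $R$ is achievable, then $2400R$ is balanced.*

**Theorem 2.** *If a profile $R$ is balanced, then $108R$ is achievable.*

Theorem 2 uses two instances of the following procedure. It has a protected expert $0$, which comes with a confidence $\omega_t\in[0,1]$ in each round. Every other expert holds one account per learning rate. In each round, an account with rate $\eta$ transfers a fraction $4\eta^2$ of its weight to expert $0$.

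> **Algorithm 1: Prod with transfers**
>
> **Require:** $\Delta\in(0,1/4]$ and positive numbers $c_1,c_2,\dots$, one for each unprotected expert, with $c:=\sum_ic_i\le\Delta$.
>
> For each integer $m\ge0$ with $2^m\Delta\le1/4$, set $\eta_m=2^m\Delta$, $\sigma_{i,m}=2^{-m-1}c_i^2$ and $X_{0,i,m}=\sigma_{i,m}/(2\eta_m^2)$. Set $\sigma=\sum_{i,m}\sigma_{i,m}$ and $X_{0,0}=1-\sum_{i,m}X_{0,i,m}$.
>
> For $t=1,2,\dots$:
> 1. Receive $\omega_t$. Play $p_{t,0}\propto\omega_t\Delta X_{t-1,0}$ and $p_{t,i}\propto\sum_m\eta_mX_{t-1,i,m}$.
> 2. Set $Y_0=X_{t-1,0}(1+\omega_t\Delta r_{t,0})$ and $Y_{i,m}=X_{t-1,i,m}(1+\eta_mr_{t,i})$.
> 3. Set $X_{t,i,m}=(1-\sigma)(1-4\eta_m^2)Y_{i,m}+\sigma_{i,m}$ and $X_{t,0}=(1-\sigma)\big(Y_0+\sum_{i,m}4\eta_m^2Y_{i,m}\big)$.

**Remark:** The constants do not depend on $K$ or on the set of windows. With a common window and equal budgets, (1) gives the familiar rate $\sqrt{n\log K}$. Checking the experts in pairs is therefore not enough.

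**Remark:** The two theorems determine how far the SOGD bound can be improved. Take unit diameter and unit gradients. Tune the $i$-th OGD instance to window $2^{1-i}T$, and give it the budget $\sqrt{(i+1)n}$ for $n\in[2^{-i}T,2^{1-i}T]$. Then
$$\sum_ic_i\le T^{-1/2}\sum_{i\ge1}2^{i/2}e^{-i-1}\le T^{-1/2}\le v_j.$$
Aggregating these instances gives regret $O(\sqrt{n\log(2T/n)})$ for all $n\in[1,T]$.

Conversely, apply Theorem 1 with $K=2$ and $n_j=T$. An algorithm with regret $O(\sqrt{T\log T})$ at window $T$ has regret $\Omega(\sqrt{n\log T})$ at every window $\log T\le n\le T^{0.9}$.

### 3.2 The Exact Cost of Protecting the Shorter Window

We now work under Assumption 1, with the origin as the protected decision. Fix $\tau\ge4$ and $\epsilon>0$, and put $\rho=1-1/\tau$ and $\kappa=\ln(1/\rho)$. An algorithm is *$(\tau,\epsilon)$-safe* if its $\rho$-discounted regret to the origin never exceeds $\epsilon$.

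Other comparators may be judged with any time-varying discount factors in $[\rho,1]$. We therefore call weights $k=(k_1,\dots,k_T)$ *admissible* if $T\ge\tau$, $k_T=1$ and $\rho k_{t+1}\le k_t\le k_{t+1}$. Write
$$D_k(u)=\sum_{t=1}^Tk_t\big(f_t(w_t)-f_t(u)\big),\qquad L=\ln\frac{\|u\|\sqrt\tau}{\epsilon}.$$

The relative entropy of a $\pm1$ coin with mean $\beta$ from a fair coin is
$$I(\beta)=\tfrac{1+\beta}2\ln(1+\beta)+\tfrac{1-\beta}2\ln(1-\beta)=\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}.$$
Define
$$H_k(L)=\max\Big\{\sum_tk_t\beta_t:\ \beta\in[0,1]^T,\ \sum_t\big(I(\beta_t)-\kappa\big)_+\le L\Big\}.\tag{2}$$
In words, the adversary may spend $L$ nats on biasing coins, and it gets $\kappa$ nats free in each round.

**Theorem 3.** *For every $(\tau,\epsilon)$-safe algorithm, every admissible $k$, and every $u\in\mathcal W$ with $L$ above an absolute constant, there are linear losses with*
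$$D_k(u)\ge\Big(1-O\big(\sqrt{\ln L/L}\big)\Big)\|u\|\,H_k(L).$$

For the matching algorithm, let $\beta_0\in(0,1)$ solve $I(\beta_0)=\kappa$, and let $\theta_0=\operatorname{artanh}\beta_0$. The algorithm keeps wealth on a ladder of betting fractions that starts at $\beta_0$, and lets it drift slowly upward.

> **Algorithm 2: Betting ladder**
>
> **Require:** $\tau$, $\epsilon$ and $\delta\in(0,1/2]$.
>
> Set $\theta_j=(1+\delta)^j\theta_0$ for $0\le j\le J$, where $J$ is the first index with $\theta_J\ge1/\delta$. Set $\gamma=\delta/\tau$, $X_{0,j}=2^{-j-1}\epsilon$ and $z_1=0\in\mathbb R^d$.
>
> For $t=1,2,\dots$:
> 1. Set $A_0=\rho X_{t-1,0}+\epsilon/\tau$, and $A_j=\rho X_{t-1,j}+\gamma A_{j-1}$ for $j\ge1$.
> 2. Set $a_t=(1-\gamma)\sum_jA_j\tanh\theta_j$. Play the projection $w_t$ of $a_tz_t$ onto $\mathcal W$.
> 3. Put $\nu=a_tz_t-w_t$. If $\langle\nabla_t,\nu\rangle<0$, set $g_t=\nabla_t-\langle\nabla_t,\nu\rangle\nu/\|\nu\|^2$. Otherwise set $g_t=\nabla_t$.
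> 4. Set $b_t=-\langle g_t,z_t\rangle$ and $X_{t,j}=(1-\gamma)A_j(1+b_t\tanh\theta_j)$.
> 5. Let $z_{t+1}$ be the projection of $z_t-\delta\beta_0g_t$ onto the unit ball.

**Theorem 4.** *Algorithm 2 has regret at most $\epsilon m/\tau$ to the origin at every window $m\ge\tau$, so it is $(\tau,\epsilon)$-safe. Simultaneously for all admissible $k$ and all $u\in\mathcal W$ with $L\ge\delta^{-5}$,*
$$D_k(u)\le(1+O(\delta))\,\|u\|\,H_k(L).$$

For a constant discount factor, the value has a closed form.

**Corollary 1.** *Let $n\ge\tau$, and suppose that $\tau\to\infty$, $L\to\infty$ and $L/n\to0$. Among $(\tau,\epsilon)$-safe algorithms, the minimax regret to $u$ at window $n$, over all horizons $T\ge\tau$, is*
$$(1+o(1))\,\|u\|\,n\sqrt{2/\tau}\,\cosh s,\qquad\text{where } s\ge0 \text{ solves } e^{2s}-1-2s=\frac{2\tau L}{n}.$$
*This is asymptotic to $\|u\|\sqrt{nL}$ if $n/\tau=o(L)$, and to $\sqrt2\,\|u\|\,n/\sqrt\tau$ if $L=o(n/\tau)$.*

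**Remark:** Take $\mathcal W=[0,1]$, $u=1$ and $\epsilon=Z\tau/2$ with $Z\le1/n$. The protection is then $Zm/2$, exactly as for DNP, and $L=\ln(2/(Z\sqrt\tau))=\Theta(\ln(1/Z))$. In the regime of Corollary 1, the optimum at $\tau=n$ is $(1+o(1))\sqrt{nL}$, against the DNP bound $4\sqrt{n\ln(1/Z)}$. Protection can be extended to shorter windows at the same order of regret precisely while $\tau=\Omega(n/\ln(1/Z))$. Below that, every combiner pays order $n/\sqrt\tau$.

**Remark:** The bounded domain in Yang et al. (2025) is also essential. Suppose an algorithm on $\mathbb R^d$ has regret at most $\phi(\|u\|)\sqrt n$ at two windows $n\in\{\tau,N\}$, where $N\ge\tau$ and $\phi(0)>0$. Apply Theorem 3 with $\epsilon=\phi(0)\sqrt\tau$ and $T=\lceil N\rceil$, and use (3) below. For an absolute constant $C$,
$$\phi(r)\ge\frac r4\sqrt{N/\tau}\qquad\text{for all } r\ge C\phi(0).$$
Thus, in the unconstrained setting of Zhang et al. (2024), comparator-adaptive bounds cannot be made uniform in the discount factor at polylogarithmic cost.

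## 4 Analysis

### 4.1 Proof of Theorem 1

For $i\in E$, let $\delta_i=\max\{R_i/n_i,\ 1/(20\sqrt{n_i})\}\le1/20$. Under the null distribution all losses are independent. Expert $i\in E$ has Bernoulli losses with mean $1/2+\delta_i$, and every other expert has constant loss $1/2$. Hence $\mathbb E r_{t,j}=\sum_{i\in E}\delta_i\mathbb Ep_{t,i}$.

Fix $i\in E$ and drop the subscript from $n_i,R_i,\delta_i$. Put $\lambda=1-1/n$ and $m=\lceil n\rceil$. Consider a block of $m$ consecutive rounds ending at some $t'\le T$. Let $q\in[0,1]$ be the average of $p_{t,i}$ over the block, with weights proportional to $\lambda^{t'-t}$.

Let $\mathbb E'$ refer to the alternative in which expert $i$ has mean $1/2-6\delta$ on this block. Then $\mathbb E'r_{t,i}\ge-\delta$ before the block, and $\mathbb E'r_{t,i}\ge6\delta(1-\mathbb E'p_{t,i})$ inside it. Since $\lambda^m\le1/2$, the weights $\lambda^{t'-t}$ sum to at most $n/2$ before the block and to at least $n/2$ inside it. Thus
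$$\delta n\ge R\ge\mathbb E'S_{t',i}(n)\ge3\delta n(1-\mathbb E'q)-\delta n/2,$$
which gives $\mathbb E'q\ge1/2$.

Bounding relative entropy by the chi-squared divergence, the divergence of the alternative from the null is at most
$$m\,\frac{49\delta^2}{1/4-\delta^2}\le400n\delta^2\le\frac{400R^2}{n}+1.$$
By data processing, applied to a coin with bias $q$, it is at least $\mathbb E'q\cdot\ln(1/\mathbb Eq)-\ln2$. Therefore
$$\mathbb Eq\ge\frac{e^{-800R^2/n}}{4e^2}\ge\frac{e^{-800R^2/n}}{30}.$$

There are $T-m+1\ge T/2$ blocks, and each round has total weight at most $1$ in their averages. So $\sum_{t\le T}\mathbb Ep_{t,i}\ge(T/60)e^{-800R^2/n}$. On the other hand,
$$\sum_{t\le T}r_{t,j}=S_{T,j}(n_j)+\frac1{n_j}\sum_{t<T}S_{t,j}(n_j)\le\frac{2TR_j}{n_j}.$$
Taking expectations and using $\delta_i\ge1/(20\sqrt{n_i})$ proves the inequality.

For the last claim, choose any windows at which $2400R$ is nontrivial, and take $T$ large. Then take the supremum over each $n_i$ and the infimum over $n_j$. ∎

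### 4.2 Proof of Theorem 2

We use the following lemma, proved in Section 4.6.

**Lemma 1.** *For all losses, confidences and horizons $T$, Algorithm 1 satisfies the following.*

*(a) If $n\ge\Delta^{-2}$, then $\sum_{t\le T}(1-1/n)^{T-t}\omega_tr_{t,0}\le3cn$.*

*(b) If $i\ge1$, $n\ge1$, $R\ge\max\{\Delta n,\sqrt n\}$ and $e^{-R^2/n}\le c_i\sqrt n$, then $S_{T,i}(n)\le18R$.*

Let $*$ be an expert of smallest tolerance, and put $\Delta=\max\{v_*,ec_*\}$. By (1),
$$\sum_{i\ne*}c_i\le v_*\le\Delta\le ev_j\qquad\text{for all }j\ne*.$$
Discard every $i\ne*$ with $c_i=0$, since it has no nontrivial budget. If no $i\ne*$ remains, follow expert $*$. Do the same if $\Delta>1/4$, because then $R_j(n)\ge n/(4e)$ for all $j\ne*$ and all $n$.

Otherwise, run two instances of Algorithm 1 with this $\Delta$.

- The *inner* instance protects expert $*$ and uses the charges $c_i$ of the remaining experts.
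- The *outer* instance has confidence $1$ and three experts. Its experts $0$ and $1$ both follow the inner instance, and its expert $2$ follows $*$. Both of its charges equal $\Delta/2$.

In round $t$, let $\omega_t$ be the total outer weight on experts $0$ and $1$. It depends only on the past. Pass it to the inner instance as the confidence. Then play the inner distribution with weight $\omega_t$ and expert $*$ with weight $1-\omega_t$.

*Experts $i\ne*$.* Let $R=R_i(n)$ be nontrivial and put $y=R/\sqrt n$. We have
$$e^{-y^2}\le c_i\sqrt n\le v_*\sqrt n\le v_i\sqrt n\le y,$$
so $y\ge1/2$. Hence $3R\ge\max\{\Delta n,\sqrt n\}$ and $e^{-9y^2}\le c_i\sqrt n/2\le\Delta\sqrt n/2$. Lemma 1(b), applied with $3R$, bounds both the inner regret to $i$ and the outer regret to the inner instance by $54R$. Their sum is at most $108R$.

*Expert $*$.* Let $R=R_*(n)$ be nontrivial. Our regret to $*$ in round $t$ is $\omega_t$ times the inner regret to $*$. If $n\ge\Delta^{-2}$, Lemma 1(a) bounds the discounted regret by $3v_*n\le3R$.

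If $n<\Delta^{-2}$, then
$$e^{-R^2/n}\le c_*\sqrt n\le\Delta\sqrt n/e<1/e.$$
So $R>\sqrt n>\Delta n$, and Lemma 1(b) for the outer instance gives the bound $18R$. ∎

### 4.3 Proof of Theorem 3

We first record two facts that are also used for Theorem 4. Since $\beta^2/2\le I(\beta)\le\beta^2$ and $1/\tau\le\kappa\le\ln(4/3)$, we have $\tau^{-1/2}\le\beta_0\le\theta_0\le1$. Admissibility gives $\|k\|_1\ge\tau(1-\rho^T)\ge\tau/2$. Taking $\beta_t\equiv\beta_0$ in (2) yields
$$H_k(L)\ge\frac{\|k\|_1}{\sqrt\tau},\qquad\epsilon\Big(1+\frac{\|k\|_1}\tau\Big)\le3e^{-L}\|u\|H_k(L).\tag{3}$$
Also, for any sequence $X_t$,
$$\sum_{t=1}^Tk_t(X_t-\rho X_{t-1})=X_T+\sum_{t=1}^{T-1}(k_t-\rho k_{t+1})X_t-\rho k_1X_0,\tag{4}$$
where $0\le k_t-\rho k_{t+1}\le k_t/\tau$.

**The adversary.** Use $f_t(w)=-b_t\langle w,u\rangle/\|u\|$ with $b_t\in\{-1,0,1\}$. Put $a_t=\langle w_t,u\rangle/\|u\|$, so that
$$D_k(u)=\|u\|\sum_tk_tb_t-\sum_tk_ta_tb_t.$$
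By safety, $Z_t:=2+\epsilon^{-1}\sum_{s\le t}\rho^{t-s}a_sb_s\ge1$. With $Y_t=\rho Z_{t-1}+2/\tau$, we can write $Z_t=Y_t(1+h_tb_t)$, where $h_t$ is determined by the past. Safety holds for both signs of $b_t$, so $|h_t|\le1$.

Let $(\beta_t)$ attain (2). Set $\alpha=\sqrt{2\ln L/L}$ and $B=e^{(1-\alpha/2)L}$. For large $L$ we have $\alpha\le1/2$ and $B\ge2$. If $Z_{t-1}\le B$, the adversary draws $b_t=\pm1$ with mean $(1-\alpha)\beta_t$. Otherwise it plays $b_t=0$.

By induction, $Z_t\le2B$ always. By (4) and (3),
$$\sum_tk_ta_tb_t\le2\epsilon B(1+\|k\|_1/\tau)\le6e^{-\alpha L/2}\|u\|H_k(L).\tag{5}$$

**The adversary is rarely idle.** Let $q=1/(1-\alpha)\in(1,2]$, and let $\xi$ be a uniform sign. We have $0\le\binom q{2j}\le\frac{q(q-1)}{2j(2j-1)}$ for $j\ge1$. The binomial series therefore gives $\mathbb E(1+\beta\xi)^q\le1+q(q-1)I(\beta)$. For a sign $b$ with mean $\beta$ and any $|h|\le1$, Hölder's inequality gives
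$$\mathbb E(1+hb)^\alpha=\mathbb E\big[(1+\beta\xi)(1+h\xi)^\alpha\big]\le\big(\mathbb E(1+\beta\xi)^q\big)^{1/q}\le e^{(q-1)I(\beta)}.$$
Since $I((1-\alpha)\beta_t)\le(1-\alpha)^2I(\beta_t)$, the conditional mean of $(1+h_tb_t)^\alpha$ is at most $e^{\alpha(1-\alpha)I(\beta_t)}$. This also holds in idle rounds.

Concavity and $Z_{t-1}\ge1$ give $Y_t^\alpha\le e^{-\alpha\kappa}(Z_{t-1}^\alpha+4\alpha\kappa)$. Writing $e_t=(I(\beta_t)-\kappa)_+$, we obtain
$$\mathbb EZ_t^\alpha\le e^{-\alpha^2\kappa+\alpha(1-\alpha)e_t}\big(\mathbb EZ_{t-1}^\alpha+4\alpha\kappa\big).$$
As $e^{-\alpha^2\kappa}(1+\alpha^2\kappa)\le1$ and $Z_0=2$, induction gives
$$\mathbb EZ_t^\alpha\le\frac4\alpha\exp\Big(\alpha(1-\alpha)\sum_{s\le t}e_s\Big)\le\frac4\alpha e^{\alpha(1-\alpha)L}.$$

By Markov's inequality, $\Pr(Z_t>B)\le(4/\alpha)e^{-\alpha^2L/2}=2\alpha/\ln L$ for every $t$. Hence
$$\mathbb E\sum_tk_tb_t\ge(1-\alpha)(1-2\alpha/\ln L)H_k(L).$$
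Together with (5), this gives $\mathbb ED_k(u)\ge(1-O(\alpha))\|u\|H_k(L)$. Some realization of the losses does at least as well for the adversary. ∎

### 4.4 Proof of Theorem 4

In Step 3 we have $\|g_t\|\le1$ and $\langle g_t,\nu\rangle\ge0$. The projection property gives $\langle\nu,w_t-u\rangle\ge0$. Therefore
$$\langle\nabla_t,w_t-u\rangle\le\langle g_t,w_t-u\rangle\le\langle g_t,a_tz_t-u\rangle=-a_tb_t-\langle g_t,u\rangle.$$
Let $X_t=\sum_jX_{t,j}$. Step 1 gives $(1-\gamma)\sum_jA_j\le\rho X_{t-1}+\epsilon/\tau$, so $a_tb_t\ge X_t-\rho X_{t-1}-\epsilon/\tau$. By (4) and $X_0\le\epsilon$,
$$D_k(u)\le-\sum_tk_t\langle g_t,u\rangle-X_T+\epsilon\big(\rho k_1+\|k\|_1/\tau\big).\tag{6}$$
This step does not need $T\ge\tau$. Take $u=0$ and $k_t=\lambda^{T-t}$ with $\lambda=1-1/m\ge\rho$. The right side is then at most $\epsilon(\lambda^T+(1-\lambda^T)m/\tau)\le\epsilon m/\tau$, which proves the first claim.

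**The dual of (2).** For $x\ge0$, define
$$\Psi(x)=\max_{\beta\in[0,1]}\big\{x\beta-(I(\beta)-\kappa)_+\big\}=\begin{cases}\beta_0x,&x\le\theta_0,\\ \ln\cosh x+\kappa,&x\ge\theta_0.\end{cases}$$
Then $\Psi'(x)=\max\{\beta_0,\tanh x\}$. Since $L>0$, Lagrange duality gives
$$H_k(L)=\inf_{\theta\ge\theta_0}\frac{L+\sum_t\Psi(\theta k_t)}\theta.\tag{7}$$
Values $\theta<\theta_0$ can be omitted because the ratio is decreasing there.

Fix $\theta\ge\theta_0$, and put
$$x_t=\min\{\theta k_t,\theta_J\},\qquad\Sigma=\sum_t\Psi(\theta k_t),\qquad Q=L+\Sigma\ge\delta^{-5}.$$
The next lemma is proved in Section 4.7.

**Lemma 2.** *With $M=2+(2/\delta)\ln(x_T/\theta_0)$,*
$$\sum_tx_tb_t\le\ln\frac{X_T}\epsilon+(1+\delta)^3\sum_t\Psi(x_t)+M\ln\frac2{\delta^2}.$$

**Error terms.** We have $\tanh x\ge x/(1+x)$ and $1+\theta_J\le2/\delta$. Hence $\Psi(x_t)\ge\delta x_t^2/4$. Since $x_t\ge\rho^{T-t}x_T$ and $\sum_t\rho^{2(T-t)}\ge\tau/3$, it follows that $\Sigma\ge\delta\tau x_T^2/12$. Thus
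$$\frac{x_T}{\theta_0}\le\frac{x_T}{\beta_0}\le x_T\sqrt\tau\le\sqrt{12Q/\delta}\le4\delta^2Q\le Q.$$
Consequently $M\ln(2/\delta^2)=O(\delta^{-1}\ln^2Q)=O(\delta^{-1}\sqrt Q)=O(\delta Q)$.

Let $\hat u=u/\|u\|$. The standard OGD bound with nondecreasing weights $x_t$ gives
$$\sum_tx_t\langle g_t,z_t-\hat u\rangle\le\frac{2x_T}{\delta\beta_0}+\frac{\delta\beta_0}2\sum_tx_t\le8\delta Q+\frac{\delta\Sigma}2.$$
Finally, $\Psi'\ge1/(1+\delta)$ beyond $\theta_J$, so $\theta k_t-x_t\le(1+\delta)(\Psi(\theta k_t)-\Psi(x_t))$.

**Conclusion.** These estimates and Lemma 2 give
$$-\theta\sum_tk_t\langle g_t,\hat u\rangle\le\sum_t(\theta k_t-x_t)+\sum_tx_tb_t+O(\delta Q)\le\ln\frac{X_T}\epsilon+\Sigma+O(\delta Q).$$
Maximizing over $X_T>0$ and using $\theta\ge\tau^{-1/2}$,
$$\frac{\|u\|}\theta\ln\frac{X_T}\epsilon-X_T\le\frac{\|u\|}\theta\ln\frac{\|u\|}{\theta\epsilon}\le\frac{\|u\|L}\theta.$$
Substituting into (6) and using (3),
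$$D_k(u)\le(1+O(\delta))\|u\|\,Q/\theta+3e^{-L}\|u\|H_k(L).$$
Now take the infimum over $\theta$, apply (7), and note that $e^{-L}\le\delta$. ∎

### 4.5 Proof of Corollary 1

By Theorem 3 and by Theorem 4 with $\delta=L^{-1/5}$, it suffices to evaluate $\sup_TH_k(L)$ for $k_t=\lambda^{T-t}$ with $\lambda=1-1/n$.

Put $\bar n=1/\ln(1/\lambda)$, and let $\bar s\ge0$ solve $e^{2\bar s}-1-2\bar s=2L/(\kappa\bar n)$. For $x\ge0$, let $\varphi(x)=\sqrt{2\kappa}\max\{1,e^{\bar s-x/\bar n}\}$. Direct integration gives
$$\int_0^\infty\Big(\frac{\varphi^2}2-\kappa\Big)_+dx=L,\qquad V:=\int_0^\infty e^{-x/\bar n}\varphi\,dx=\bar n\sqrt{2\kappa}\cosh\bar s.$$

For each $x$, the value $\varphi(x)$ maximizes $\beta\mapsto\varphi(0)e^{-x/\bar n}\beta-(\beta^2/2-\kappa)_+$. So $V$ is the maximum of the second integral over functions whose first integral is at most $L$. View a feasible point of (2) as a step function of the age $T-t$. Since $I(\beta)\ge\beta^2/2$, we get $H_k(L)\le V/\lambda$.

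Conversely, $I(\beta)\le\beta^2(1+\beta^2)/2$ and $\varphi$ is nonincreasing. So $\beta_t=\varphi(T-t+1)/\sqrt{1+\varphi(0)^2}$ is feasible in (2). As $T\to\infty$, its value tends to at least $(V-\varphi(0))/\sqrt{1+\varphi(0)^2}$. Here $\varphi(0)\le2V/\bar n$ and $\varphi(0)^2=O(1/\tau+L/n)\to0$. Thus $\sup_TH_k(L)\sim V$.

Finally, $\bar n\sim n$ and $\kappa\sim1/\tau$. The logarithmic derivative of $e^{2s}-1-2s$ is at least $2$, so $\bar s-s\to0$. The two limiting cases correspond to $s\to\infty$ and $s\to0$. ∎

### 4.6 Proof of Lemma 1

We have $\sigma\le c^2\le\Delta^2$, so the initial weight outside expert $0$ is at most $\sigma/(2\Delta^2)\le1/2$. Step 2 preserves the total weight because $\sum_ip_{t,i}r_{t,i}=0$. Step 3 preserves it too. Hence the weights remain positive and sum to $1$.

**Part (a).** Put
$$h_t=\omega_t\Delta r_{t,0},\qquad P=\frac{\sum_{i,m}\eta_mX_{t-1,i,m}}{X_{t-1,0}}.$$
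Since $|r_{t,0}|\le1-p_{t,0}=P/(\omega_t\Delta+P)$, we have $|h_t|\le\min\{\Delta,P\}$. Thus $e^{h_t}\le1+h_t+\Delta P$ and $e^{h_t}\le2$. Using $Y_{i,m}\ge\frac34X_{t-1,i,m}$ and $\eta_m\ge\Delta$,
$$\frac{X_{t,0}}{(1-\sigma)X_{t-1,0}}\ge1+h_t+3\Delta P\ge e^{h_t}(1+\Delta P).$$
By Bernoulli's inequality,
$$1+\Delta P\ge1+\Delta^2\big(1/X_{t-1,0}-1\big)\ge X_{t-1,0}^{-\Delta^2}.$$

Write $F_t=-\ln X_{t,0}\ge0$ and $\lambda=1-1/n\ge1-\Delta^2$. Taking logarithms gives $h_t\le\lambda F_{t-1}-F_t+2\sigma$. The discounted sum of the $h_t$ therefore telescopes to at most $F_0+2\sigma n$. Also $F_0\le\sigma/\Delta^2\le\sigma n$. Dividing by $\Delta$ gives the bound $3\sigma n/\Delta\le3cn$.

**Part (b).** If $R\ge n/4$, the claim follows from $S_{T,i}(n)\le n$. Otherwise, some rate $\eta=\eta_m$ lies in $[R/(2n),R/n]$. We have $(1-\sigma)(1-4\eta^2)\ge1-5\eta^2\ge e^{-7\eta^2}$, and $1+\eta r\ge e^{\eta r-\eta^2}$ for $|r|\le1$. So
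$$X_{t,i,m}\ge e^{\eta r_{t,i}-8\eta^2}X_{t-1,i,m}+\sigma_{i,m}.$$

Let $\lambda=1-1/n$, $\Phi_t=e^{\eta S_{t,i}(n)}$ and $B=e^{8\eta^2n}$. The tangent to $x^\lambda$ at $B$ gives $x^\lambda\le e^{-8\eta^2}x+B/n$. Hence
$$\Phi_t=e^{\eta r_{t,i}}\Phi_{t-1}^\lambda\le e^{\eta r_{t,i}-8\eta^2}\Phi_{t-1}+2B/n.$$
Comparing the two recursions gives $X_{t,i,m}\ge\frac{\sigma_{i,m}n}{2B}\Phi_t$ for all $t$. The base case holds because $B\ge\eta^2n$.

Since $\Delta\ge c_i$,
$$\frac2{\sigma_{i,m}n}=\frac{4\eta}{\Delta c_i^2n}\le\frac{4\eta\sqrt n}{(c_i\sqrt n)^3}\le\exp\Big(4\eta\sqrt n+\frac{3R^2}n\Big).$$
As $X_{T,i,m}\le1$, we conclude that
$$S_{T,i}(n)\le8\eta n+4\sqrt n+\frac{3R^2}{\eta n}\le8R+4R+6R=18R.\qquad∎$$

### 4.7 Proof of Lemma 2

A *schedule* is a sequence $s_0\le\dots\le s_J$ in $\{1,\dots,T+1\}$ with $s_0\le T$. It describes wealth that reaches rung $j$ in round $s_j$. Put $\theta_{-1}=0$ and
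$$\Theta_t=\sum_j(\theta_j-\theta_{j-1})\mathbf 1\{s_j\le t\}.$$

Unrolling Steps 1 and 4 writes $X_T$ as a sum of nonnegative terms. Each schedule selects a different term. If $s_0=1$, it starts from the initial deposit on the highest rung $j$ with $s_j=1$. Otherwise it starts from the deposit $\epsilon/\tau\ge\epsilon\gamma$ made in round $s_0$. Therefore
$$\frac{X_T}\epsilon\ge\sum_{s}\ \prod_{j=0}^J\pi(s_j)\prod_{t=s_0}^T\rho(1-\gamma)(1+b_t\tanh\Theta_t),\tag{8}$$
where $\pi(1)=1/2$, $\pi(t)=\gamma$ for $2\le t\le T$, and $\pi(T+1)=1$.

We average over a random schedule. Draw independent uniform variables $U_j\in(\theta_{j-1},\theta_j]$. Let $s_j$ be the first $t$ with $x_t\ge U_j$, or $T+1$ if there is none. Since $x_T\ge\theta_0$, this is a schedule. The variable $\Theta_t$ rounds $x_t$ to an adjacent grid point, and $\mathbb E\Theta_t=x_t$.

The function $\Psi$ is linear on $[0,\theta_0]$. For $a\ge1$ it satisfies $\Psi'(ax)\le a\Psi'(x)$, and hence $\Psi(ax)\le a^2\Psi(x)$. It follows that
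$$\mathbb E\Psi(\Theta_t)\le(1+\delta)^2\Psi(x_t).\tag{9}$$

For $2\le t\le T$, the inequality $x_{t-1}\ge\rho x_t$ gives
$$\Pr(s_j=t)\le\frac{\theta_j}{\tau(\theta_j-\theta_{j-1})}\le\frac2{\delta\tau}.$$
So $\pi(t)\ge(\delta^2/2)\Pr(s_j=t)$ for every $t\le T$, and $\pi(T+1)\ge\Pr(s_j=T+1)$. Only rungs with $\theta_{j-1}<x_T$ can have $s_j\le T$, and there are at most $M$ of them. Hence $\prod_j\pi(s_j)\ge(\delta^2/2)^M\Pr(s)$.

Concavity in $b\in[-1,1]$ gives $\ln(1+b\tanh\theta)\ge\theta b-\ln\cosh\theta$. Also $1-\gamma\ge\rho^\delta$. The factor for round $t$ in (8) therefore has logarithm at least $\Theta_tb_t-(1+\delta)\Psi(\Theta_t)$. This expression vanishes for $t<s_0$. Jensen's inequality now gives
$$\ln\frac{X_T}\epsilon\ge-M\ln\frac2{\delta^2}+\sum_tx_tb_t-(1+\delta)\sum_t\mathbb E\Psi(\Theta_t),$$
and (9) completes the proof. ∎

## 5 Conclusion

One inequality per expert characterizes, up to an absolute constant, every achievable family of discounted regret budgets. It shows that the logarithmic factor and the aggregation order of SOGD both come from the problem itself. When the protected decision has the shorter window, we also determine the exact leading constant on any convex domain.

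Two questions remain open. The constants in Theorems 1 and 2 are far apart, and Theorems 3 and 4 are sharp only as $L\to\infty$.
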